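# How Much of the Weighted Leverage Score Goes to Redundant Predictors?

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted leverage score of Zhong, Liu and Zeng divides the signal found by sliced inverse regression among the predictors. We ask what fraction of it, the *leak*, can go to redundant predictors, and whether another importance score can leak less. We work with population scores in index models that satisfy the linearity condition. Let $\rho$ bound the canonical correlation between true and redundant predictors, and let $\kappa$ bound the condition number of the covariance matrix. As $\kappa\to\infty$, uniformly in $\rho$, the worst-case leak is asymptotic to
$$\sin^2\min\Big\{\frac{\rho}{\pi}\log\log\kappa,\ \frac\pi2\Big\}.$$
No score that is Lipschitz in the regression function with a bounded constant does asymptotically better. If a Lipschitz constant $K$ is allowed, $\log\log\kappa$ is replaced by $\log\{\log\kappa/\log(eK)\}$, provided that this quantity diverges. The optimum is then attained by inserting a small power of the singular values into the score. For fixed $K$, with $\kappa$ and the dimension $p$ diverging, a vanishing worst-case leak is attainable if and only if $\rho\log\log\min(p,\kappa)\to0$.

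## 1 Introduction

Many screening methods give each predictor a nonnegative score and keep the predictors with the largest scores. Zhong, Liu and Zeng (2021) built such a score for index models from the left and right singular vectors of the design matrix. Their weighted leverage score (WLS) is the diagonal of the whitened sliced inverse regression matrix of Li (1991). In a Gaussian linear model it is proportional to the importance measure of Johnson (1966), which is also the squared CAR score of Zuber and Strimmer (2011).

A redundant predictor that is correlated with the true ones usually receives some score. The requirement that it receive none is called exclusion (Grömping, 2007), and it also fails for the Shapley decomposition of $R^2$ (Lindeman, Merenda and Gold, 1980). Squared regression coefficients satisfy exclusion, but under collinearity they can change greatly while the regression function barely moves. Miroshnikov et al. (2021) studied a related contrast between stable conditional and unstable marginal Shapley explanations.

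There is some evidence that the symmetric whitening behind the WLS is a good compromise. It outperformed other standard orthogonalizations in the simulations of Chang and Chen (2025). It is also the square-root measurement of quantum information, and the closest optimality result that we know is that of Barnum and Knill (2002). In our language, their theorem takes a single true predictor at random and shows that the average leak is within a factor of two of the best among quadratic scores. It does not cover arbitrary sets of true predictors with arbitrary coefficients, or nonquadratic scores.

In this article we study the case that should be most favorable, in which the redundant predictors are nearly uncorrelated with the true ones. Either group may be strongly collinear internally. One might expect a good stable score to leak $O(\rho^2)$, where $\rho$ is the canonical correlation between the groups. This is impossible: for every stable score there are models with $\rho\to0$ in which the redundant predictors receive almost everything.

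Our main result is the asymptotic trade-off between leak and stability, with its sharp constant. It shows that, as the condition number diverges, the population WLS is minimax among all scores with a bounded Lipschitz constant. A one-parameter tilt of the WLS attains the rest of the trade-off. We also give a standardization after which the leak depends on the dimension only through $\log\log p$, whatever the condition number.

The upper bound adapts classical tools of matrix analysis. Mathias (1997) obtained a first-order relative perturbation bound for the square root with a factor of order $\log p$. Kato (1961) showed that powers below $1/2$ behave better, and a double logarithm appears in the bound of Aleksandrov and Peller (2011) for the operator absolute value. The main new ingredient is the lower bound. It starts from a triangular matrix of the kind used by Kahan (1973). From it we construct many nearly identical regression models in which no predictor is true too often.

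Section 2 defines the scores, and Section 3 states the main theorems. Section 4 treats tilting, standardization and sample scores. Section 5 gives two examples, and Section 6 lists what remains open. The proofs of the theorems are in the Supplementary Material.

## 2 The leak of the weighted leverage score

### 2.1 Index models and the score

Let $x\in\mathbb R^p$ have mean zero and positive definite covariance $\Sigma$, and let
$$y=f(B^Tx,\epsilon),$$
with $\epsilon$ independent of $x$. The set $\mathcal T$ of true predictors indexes the nonzero rows of $B$, and $p_0=|\mathcal T|$. Divide the range of $y$ into $h\ge2$ intervals $S_\ell$ with probabilities $p_\ell>0$. Let $\Gamma$ be the matrix with columns $\sqrt{p_\ell}\,\mathrm E(x\mid y\in S_\ell)$. A subscript $(j)$ denotes the $j$th row, and $\|\cdot\|$ is the Euclidean or operator norm.

For $0\le\tau\le1/2$, define
$$\omega_j^{(\tau)}=\big\|(\Sigma^{-1/2-\tau}\Gamma)_{(j)}\big\|^2,\qquad w_j^{(\tau)}=\omega_j^{(\tau)}\Big/\sum_i\omega_i^{(\tau)}. \tag{1}$$
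The case $\tau=0$ is the population WLS. We call the general case the *tilted* WLS. Suppose the centered design has singular value decomposition $\mathbf U\boldsymbol\Lambda\mathbf V^T$, and let $\bar{\mathbf U}_\ell$ be the mean of the $n_\ell$ rows of $\mathbf U$ in slice $\ell$. Up to a common factor, the sample version is
$$\hat\omega_j^{(\tau)}=\mathbf V_{(j)}\boldsymbol\Lambda^{-2\tau}\Big(\sum_\ell\frac{n_\ell}{n}\bar{\mathbf U}_\ell^T\bar{\mathbf U}_\ell\Big)\boldsymbol\Lambda^{-2\tau}\mathbf V_{(j)}^T .$$

### 2.2 Leak and stability

An *importance score* is any rule that assigns a probability vector $w\in\mathbb R^p$ to the law of $(x,y)$. Its leak is
$$L(w)=\sum_{j\notin\mathcal T}w_j .$$
A bound $L(w)\le L_0$ controls false selections in any dimension. Every predictor with share above $L_0$ is true, and at most $L_0/t$ redundant predictors have share $t$ or more.

We require stability only on the Gaussian linear models
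$$x\sim N(0,\Sigma),\qquad y=\beta^Tx+\epsilon,\qquad\epsilon\sim N(0,1),\qquad\beta^T\Sigma\beta=1. \tag{2}$$
For $K\ge1$, a score is *$K$-stable at $\Sigma$* if, for all such $\beta$ and $\beta'$,
$$\big\|\sqrt{w(\Sigma,\beta)}-\sqrt{w(\Sigma,\beta')}\big\|\le K\,\|\Sigma^{1/2}(\beta-\beta')\|, \tag{3}$$
where the square roots are taken entrywise. Thus $K$ bounds the factor by which an error in the regression function is magnified in the score.

Suppose $w_j=\|A_j\Sigma^{1/2}\beta\|^2$, where the matrices $A_j$ depend only on $\Sigma$ and $\sum_jA_j^TA_j=I$. The triangle inequality shows that such a quadratic score is 1-stable. This covers the WLS and sequential sums of squares. It also covers their average over orderings, the Shapley decomposition.

The tilted WLS is $\kappa^\tau$-stable when $\Sigma$ has condition number at most $\kappa$. Indeed, in model (2) its shares are the squared entries of $u/\|u\|$, where $u=\Sigma^{-\tau}\Sigma^{1/2}\beta$, and
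$$\big\|u/\|u\|-u'/\|u'\|\big\|\le\|u-u'\|\big/\sqrt{\|u\|\|u'\|}.$$

## 3 Theoretical Justification

We use three conditions.

**Condition 3.1.** $\mathrm E(x\mid B^Tx)$ is linear in $B^Tx$, and $\Gamma\ne0$.

**Condition 3.2.** The largest canonical correlation between $x_{\mathcal T}$ and $x_{\mathcal T^c}$ is at most $\rho\in(0,1)$.

**Condition 3.3.** $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le\kappa$.

The linearity in Condition 3.1 holds for elliptical predictors. By Li (1991), it implies that $\Gamma=\Sigma A$ for a matrix $A$ whose rows outside $\mathcal T$ vanish. Condition 3.2 does not restrict the correlations within either group. The bound $\kappa$ may diverge, as it does in a spiked model. No minimum coefficient size is assumed.

Write $\Phi(t)=\sin^2\min(t,\pi/2)$, and read $1/0$ as $\infty$.

**Theorem 3.4.** *Under Conditions 3.1–3.3, for every $\tau\in[0,1/2]$,*
$$L(w^{(\tau)})\le\Phi\Big(\frac{-\log(1-\rho)}{\pi}\Big[4+\log\min\Big\{p_0,\ 1+\log\kappa,\ \frac1\tau\Big\}\Big]\Big). \tag{4}$$

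The proof is in Supplementary Material S.1. For example, let $\rho=0.1$ and $\tau=0$. With six true predictors the leak is below 4%, whatever $p$ and $\kappa$ are. With any number of true predictors it is below 6% when $\kappa\le10^{12}$.

The next theorem shows that no stable score avoids the growth in $\kappa$. Put
$$D=\log\frac{\log\kappa}{\log(eK)}.$$

**Theorem 3.5.** *There are absolute constants $C$ and $D_0$ with the following property. Let $\rho\in(0,1)$, $K\ge1$, $D\ge D_0$ and $p\ge\kappa^{1/\rho^2}$. Then there is a $p\times p$ correlation matrix $\Sigma$ satisfying Condition 3.3 such that every score that is $K$-stable at $\Sigma$ has*
$$L(w)\ge(1-CD^{-1/2})\,\Phi(\rho D/\pi)$$
*in some model (2) with this $\Sigma$ that satisfies Condition 3.2.*

The proof is in S.2. The score may be nonlinear and computationally intractable, and it may be designed for this particular $\Sigma$.

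Let $L^*(\rho,\kappa,K)$ be the minimax leak. The supremum is over all models, in all dimensions, that satisfy Conditions 3.1–3.3. The infimum is over all scores that are $K$-stable at every $\Sigma$ satisfying Condition 3.3.

**Theorem 3.6.** *As $D\to\infty$, uniformly in $\rho\in(0,1)$ and $K\ge1$,*
$$L^*(\rho,\kappa,K)=\{1+O(D^{-1/2})\}\ \Phi\Big(\frac\rho\pi\log\frac{\log\kappa}{\log(eK)}\Big).$$
*The tilted WLS with $\tau=\log K/\log\kappa$ attains this value. For fixed $K$ and $\kappa\to\infty$, both $L^*$ and the worst-case leak of the untilted WLS are asymptotic to $\Phi(\pi^{-1}\rho\log\log\kappa)$.*

The proof is in S.3. In particular, for fixed $K$ the worst-case leak of every $K$-stable score tends to one when $\kappa\to\infty$ and $\rho\log\log\kappa\ge\pi^2/2$.

## 4 Implementation Issues

### 4.1 Decide the tilt

The optimal tilt in Theorem 3.6 does not involve $\rho$ or $\mathcal T$, and it uses the same singular value decomposition as the WLS. Any fixed $\tau>0$ gives a bound (4) that is free of $p$, $p_0$ and $\kappa$, with stability constant $\kappa^\tau$.

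A polynomial loss of stability is unavoidable for such a guarantee. Fix $\rho$ and $L_0<1$. By Theorem 3.5, a worst-case leak of at most $L_0$ forces $D$ to be bounded. Hence $eK\ge\kappa^c$ for some $c=c(\rho,L_0)>0$.

### 4.2 Decide the standardization

The example in Theorem 3.5 has many predictors. When $p$ is much smaller than $\kappa$, one can do better by first removing collinearity that cannot lie between the two groups. Call a nonempty proper set $\mathcal C$ of predictors a *weak cut* if the canonical correlation between $x_{\mathcal C}$ and $x_{\mathcal C^c}$ is at most $1/2$.

> **Algorithm 1. The block-standardized WLS**
>
> **Step 1.** Put two predictors in the same block if no weak cut separates them.
>
> **Step 2.** Multiply each block by the inverse square root of its covariance matrix.
>
> **Step 3.** Return the WLS shares of the transformed predictors.

**Theorem 4.1.** *The block-standardized WLS is 1-stable at every $\Sigma$. If $p\ge2$ and Conditions 3.1 and 3.2 hold with $\rho\le1/2$, its leak is at most*
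$$\Phi\Big(\frac{-\log(1-\rho)}{\pi}\,[7+2\log\log p]\Big).$$

We do not claim that Step 1 can be carried out in polynomial time. The theorem supplies the remaining half of the following threshold.

**Theorem 4.2.** *Fix $K\ge1$, let $p,\kappa\to\infty$, and let $\rho$ vary with them. Over $p$-dimensional models satisfying Conditions 3.1–3.3, some sequence of $K$-stable scores has worst-case leak tending to zero if and only if*
$$\rho\log\log\min(p,\kappa)\to0 .$$

Both proofs are in S.4.

### 4.3 Sample scores

The proof of Theorem 3.4 is deterministic, so it also applies to data when the centered design has full column rank and all singular vectors are used. Let $\hat t>0$ be the sum of the untilted sample scores, and let $\hat t_{\mathcal T}$ be that sum when the method is run on the true columns alone. Let $\hat\Phi$ be the bound (4), evaluated at the sample canonical correlation and condition number. Then
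$$\sqrt{L(\hat w)}\le\sqrt{\hat\Phi}+\sqrt{1-\hat t_{\mathcal T}/\hat t}.$$
To see this, project the columns of $\hat\Sigma^{-1/2}\hat\Gamma$ onto $\hat\Sigma^{1/2}\mathbb R^{\mathcal T}$. The projection carries the fraction $\hat t_{\mathcal T}/\hat t$ of the squared Frobenius norm, and S.1 applies to it. The triangle inequality handles the remainder.

## 5 Examples

**Example 1.** This example explains why we bound shares and not ranks. Let $x$ be Gaussian in $\mathbb R^3$, with $x_3$ independent of $(x_1,x_2)$. Let the covariance matrix of $(x_1,x_2)$ have square root
$$\begin{pmatrix}\cos t&\sin t\\ \sin t&\cos t\end{pmatrix},\qquad0<t<\pi/4 .$$
For $y=x_1\cos t-x_2\sin t+\epsilon$, we have $\Sigma^{1/2}\beta=(\cos2t,0,0)^T$. The leak is zero, but the true predictor $x_2$ also has score zero. The strict population ranking asserted by Zhong, Liu and Zeng (2021, Theorem 3.5) therefore needs an assumption that excludes cancellation, even when the groups are independent.

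**Example 2.** There are Gaussian linear models with unstandardized predictors, $p=2p_0\to\infty$ and
$$\rho=\{1+o(1)\}\frac{\pi^2}{2\log p_0},$$
in which the leak of the WLS tends to one. They are constructed in S.5. Hence the coefficient of $\log p_0$ in (4) cannot be reduced. In the same models, the leak of the block-standardized WLS tends to zero by Theorem 4.1.

## 6 Discussion

Collinearity within the true and redundant groups enters the worst-case leak of the WLS only through $\log\log\kappa$. Asymptotically, no score with a bounded stability constant improves on this, even by a constant factor. Since Theorem 3.5 uses only Gaussian linear models, restricting attention to them would not help.

Three questions remain. First, with $K$ fixed, $\kappa$ unrestricted and $\rho\log\log p$ of constant order, our bounds place the optimal coefficient of $\rho\log\log p$ between $1/\pi$ and $2/\pi$. Second, we do not know whether an efficiently computable score attains that order. Third, our optimality results concern population scores. Estimating the shares when $p>n$ needs further structure, such as a spiked covariance, and is not treated here.

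## Supplementary Material

### S.1 Proof of Theorem 3.4

Put $\nu=1/2-\tau$. The matrix in (1) is $\Sigma^\nu A$. We use only that $A\neq0$ and that its rows outside $\mathcal T$ vanish.

**Step 1: a path from uncorrelated groups.** Let $\Sigma_0$ be the block diagonal part of $\Sigma$ for the partition $(\mathcal T,\mathcal T^c)$. Put $\Delta=\Sigma-\Sigma_0$ and $\Sigma_t=\Sigma_0+t\Delta$ for $0\le t\le1$. The eigenvalues of $\Sigma_t$ lie between the extreme eigenvalues of $\Sigma$. Condition 3.2 gives $-\rho\Sigma_0\preceq\Delta\preceq\rho\Sigma_0$. Hence $M_t=\Sigma_t^{-1/2}\Delta\Sigma_t^{-1/2}$ satisfies
$$\|M_t\|\le\frac{\rho}{1-t\rho},\qquad\operatorname{rank}M_t\le2p_0. \tag{5}$$

Let $Z_t=\Sigma_t^\nu A$, so that $\dot Z_t=G_tZ_t$ with $G_t=(\frac d{dt}\Sigma_t^\nu)\Sigma_t^{-\nu}$. The point $Z_t/\|Z_t\|_F$ moves on the unit sphere with speed at most $\|G_t\|$. It starts among the matrices supported on the rows $\mathcal T$, and its final angle from them is $\arcsin\sqrt L$. Therefore
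$$\arcsin\sqrt L\le\int_0^1\|G_t\|\,dt. \tag{6}$$

Work in an eigenbasis of $\Sigma_t$, with eigenvalues $\sigma_j$. The divided-difference formula for the derivative of a matrix function gives
$$(G_t)_{jk}=\{\phi(u)+\psi(u)\}(M_t)_{jk},\qquad u=\log(\sigma_j/\sigma_k),$$
where
$$\phi(u)=\frac{\sinh\nu u}{2\sinh(u/2)},\qquad\psi(u)=\frac{\cosh\nu u-1}{2\sinh(u/2)} .$$
For a function $g$, write $g\circ M$ for the matrix with entries $g(\log(\sigma_j/\sigma_k))M_{jk}$.

**Step 2: the bounds in $\tau$ and $\kappa$.** We use the Fourier method for entrywise multipliers (see Bhatia, 2007). Standard transforms (Gradshteyn and Ryzhik, 2007, §3.981) give
$$\phi(u)=\int_0^\infty\frac{\sin2\pi\nu}{\cosh2\pi s+\cos2\pi\nu}\cos(su)\,ds\qquad(\nu<1/2),$$
$$\psi(u)=\int_0^\infty k_\nu(s)\sin(su)\,ds,\qquad k_\nu(s)=\frac{\sinh2\pi s}{\cosh2\pi s+\cos2\pi\nu}-\tanh\pi s .$$
For $\nu=1/2$, $\phi$ is the constant $1/2$. Also $0\le k_\nu(s)\le k_{1/2}(s)=2/\sinh2\pi s$.

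The multiplier $e^{isu}$ is a unitary conjugation, so $\cos su$ and $\sin su$ do not increase the operator norm. The kernel of $\phi$ is nonnegative with mass $\phi(0)=\nu$. Thus $\|\phi\circ M\|\le\|M\|/2$ for every $M$. For $\tau>0$, direct integration gives
$$\frac{\|\psi\circ M\|}{\|M\|}\le\int_0^\infty k_\nu(s)\,ds=\frac1\pi\log\frac1{\sin\pi\tau}\le\frac1\pi\log\frac1\tau. \tag{7}$$

The multiplier $u$ is the commutator with $\log\Sigma_t$, and has norm at most $b=\log\kappa$. We may assume $b>0$. Since $\sin su=u\int_0^s\cos(s'u)\,ds'$, the multiplier $\sin su$ has norm at most $\min(1,sb)$. Splitting the integral at $s=1/b$ yields
$$\frac{\|\psi\circ M\|}{\|M\|}\le\frac1\pi+\frac1\pi\log\coth\frac\pi b\le\frac{1+\log(1+b)}\pi. \tag{8}$$

**Step 3: the bound in $p_0$.** We have $\psi(u)=\phi(u)\tanh(\nu u/2)$. If the $Y_j$ are independent exponential variables with rates $\sigma_j^\nu$, then
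$$\tanh(\nu u/2)=\frac{\sigma_j^\nu-\sigma_k^\nu}{\sigma_j^\nu+\sigma_k^\nu}=\mathrm E\operatorname{sign}(Y_k-Y_j).$$
It therefore suffices to bound $M'=[\operatorname{sign}(j-k)(M_t)_{jk}]$ for an arbitrary ordering of the basis. The following argument goes back to Gohberg and Krein (1970).

The matrix $iM'$ is Hermitian. For a complex unit vector $c$,
$$c^*iM'c=\sum_{j,k}(M_t)_{jk}P_{jk},\qquad P_{jk}=i\operatorname{sign}(j-k)\bar c_jc_k .$$
Divide $[0,1]$ into consecutive intervals of lengths $|c_j|^2$. Their normalized indicators show that $P$ is, apart from zero rows and columns, unitarily equivalent to a compression of the integral operator with kernel $i\operatorname{sign}(s-s')$. That operator has eigenfunctions $e^{i\pi(2k-1)s}$ and eigenvalues $2/\{\pi(2k-1)\}$, $k\in\mathbb Z$. Von Neumann's trace inequality and (5) give
$$\|M'\|\le\frac4\pi\sum_{k=1}^{p_0}\frac{\|M_t\|}{2k-1}\le\frac2\pi(2+\log p_0)\|M_t\|.$$
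Averaging over orderings and applying $\phi$, we obtain
$$\|\psi\circ M_t\|\le\pi^{-1}(2+\log p_0)\|M_t\|. \tag{9}$$

Since $\pi/2+2<4$, inequalities (7)–(9) imply
$$\|G_t\|\le\pi^{-1}\big[4+\log\min\{p_0,1+\log\kappa,1/\tau\}\big]\,\|M_t\|.$$
Now (5) and (6) prove the theorem. ∎

### S.2 Proof of Theorem 3.5

We represent centered Gaussian variables by vectors, with covariance given by the inner product. All constants are absolute, and $D_0$ is taken sufficiently large. Set
$$\lambda=D-3\log D,\qquad\theta=\min(\rho\lambda/\pi,\pi/2),\qquad\alpha=\theta/\lambda,\qquad q=\sin^2\theta,$$
$$Q=\lambda\log(eK),\qquad N=\lceil Qe^\lambda\rceil+1,\qquad\eta=e^{-Q/4},\qquad m=\lceil N\lambda/q\rceil .$$
Then $\pi\alpha\le\min(\rho,\log2)$, $\theta\le\pi\sqrt q/2$, $q\ge\rho^2$ and $K\eta\le e^{-\lambda/4}$.

We shall construct $m$ possible true sets. One regression function will be close to the span of each, although every predictor lies outside a fraction at least $(1-o(1))q$ of them.

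**Step 1: a nearly symmetric triangular matrix.** Let $H$ be the $N\times N$ matrix with ones on the superdiagonal and zeros elsewhere, and put
$$\Theta=\theta I+\alpha\log(I-H)=\theta I-\alpha\sum_{j=1}^{N-1}H^j/j .$$
Hilbert's inequality states that the matrix with off-diagonal entries $1/(j-k)$ and zero diagonal has norm at most $\pi$. Thus
$$\|(\Theta-\Theta^T)/2\|\le\pi\alpha/2. \tag{10}$$

Let $r=1-e^{-\lambda}$, and let $v$ be the unit vector with entries $v_k=v_0r^k$ for $0\le k<N$, where $v_0>0$. Since $\sum_{j\ge1}r^j/j=\lambda$,
$$0\le(\Theta v)_k=\alpha v_k\sum_{j\ge N-k}\frac{r^j}j\le\alpha r^N\sum_{j\ge0}\frac{r^j}{j+1}=\theta r^{N-1}\le\theta e^{-Q}.$$
Using $N\le2Qe^\lambda$ and $Q\ge\lambda$, we get
$$\|\Theta v\|\le\theta\eta. \tag{11}$$
So $v$ is almost a null vector of $\Theta$, although the only eigenvalue of $\Theta$ is $\theta$.

**Step 2: vectors indexed by a cube.** Let $e_0,e_1$ be the standard basis of $\mathbb R^2$, and define $J$ by $Je_0=e_1$ and $Je_1=-e_0$. For $\zeta\in\mathbb C$, put
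$$f_0(\zeta)=\tfrac12(I+e^{2\zeta J})e_0=\cos\zeta\;e^{\zeta J}e_0,\qquad f_1(\zeta)=\tfrac12(I-e^{2\zeta J})e_0=-\sin\zeta\;e^{\zeta J}e_1 .$$
For $a\in\{0,1\}^m$, let $f_a=f_{a_1}\otimes\cdots\otimes f_{a_m}$. For an entire vector function $F(\zeta)=\sum_kF_k\zeta^k$, write $F[\Theta]=\sum_k\Theta^kv\otimes F_k$. Define the real vectors
$$\xi_a=f_a[\Theta]\in\mathbb R^N\otimes(\mathbb R^2)^{\otimes m}.$$

Let $J_i$ act as $J$ on the $i$th copy of $\mathbb R^2$, and put $R_i^t=\exp(t\,\Theta\otimes J_i)$. The symmetric part of $\Theta\otimes J_i$ is $\frac12(\Theta-\Theta^T)\otimes J_i$. By (10), $\|R_i^t\|\le e^{|t|\pi\alpha/2}$.

The vector $R_i^{-1}\xi_a$ has $e_{a_i}$ as its $i$th factor. Hence the spans of $\{\xi_a:a_i=0\}$ and $\{\xi_a:a_i=1\}$ are the images of orthogonal subspaces under $R_i$. Wielandt's inequality states that a matrix with singular value ratio $c$ maps orthogonal vectors to vectors whose absolute cosine is at most $(c^2-1)/(c^2+1)$. Therefore
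$$\text{the canonical correlation between these spans is at most }\tanh\pi\alpha\le\rho. \tag{12}$$

Since $f_0+f_1=e_0$, the sum $z_0=\sum_a\xi_a=v\otimes e_0^{\otimes m}$ is a unit vector. Moreover,
$$\sum_{a:\,a_i=1}\xi_a=\tfrac12(I-R_i^2)z_0=-\int_0^1R_i^{2t}(\Theta\otimes J_i)z_0\,dt .$$
By (11),
$$\Big\|\sum_{a:\,a_i=1}\xi_a\Big\|\le e^{\pi\alpha}\theta\eta\le\pi\eta\sqrt q. \tag{13}$$

**Step 3: domination by a product measure.** Expand $F(\theta+\alpha\log(1-s))=\sum_kb_ks^k$. Since $H^N=0$, we have $F[\Theta]=\sum_{k<N}H^kv\otimes b_k$. Cauchy's estimate on $|s|=1/2$ gives
$$\|F[\Theta]\|\le2^N\sup_{|\zeta-\theta|\le\alpha}\|F(\zeta)\|. \tag{14}$$

On this disc, $f_1(\zeta)=f_1(\theta)+O(\alpha)$ and $\|f_1(\theta)\|=\sqrt q$. Both $\|f_1(\zeta)\|^2$ and $e_0^Tf_1(\zeta)=\sin^2\zeta$ therefore equal $q+O(\alpha\theta)=q+O(q/\lambda)$. As $f_0=e_0-f_1$, the Hermitian Gram matrix of $(f_0(\zeta),f_1(\zeta))$ is $\operatorname{diag}(1-q,q)+O(q/\lambda)$. In the positive semidefinite order it is thus at most
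$$\operatorname{diag}(1-q+\gamma q,\ q+\gamma q),\qquad\gamma=C_1/\lambda\le1/2 .$$

Let $\mu$ be the law of $m$ independent Bernoulli variables with mean $q'=(1+\gamma)q/(1+2\gamma q)$. Then $0<q'<1$ and $(1-\gamma)q\le q'\le2q$. Take the $m$th tensor power of the Gram inequality and apply (14) to $F=\sum_ac_af_a$. For all real $c_a$, this gives
$$\Big\|\sum_ac_a\xi_a\Big\|^2\le W\sum_ac_a^2\mu(a),\qquad W=4^N(1+2\gamma q)^m\le e^{C_2N}. \tag{15}$$

**Step 4: the predictors.** Write $|a|=\sum_ia_i$, put $\delta=\{4(C_2+1)/\lambda\}^{1/2}<1$, and let
$$\mathcal B=\{a:|a|<(1-\delta)q'm\}.$$
Chernoff's inequality gives $\mu(\mathcal B)\le e^{-\delta^2q'm/2}\le e^{-(C_2+1)N}$. Hence $W\mu(\mathcal B)\le e^{-N}\le\eta^2$. By symmetry,
$$\mu(\mathcal B\cap\{a_i=1\})=\sum_{a\in\mathcal B}\mu(a)|a|/m\le q'\mu(\mathcal B).$$
It follows from (15) that
$$\Big\|\sum_{a\in\mathcal B}\xi_a\Big\|\le\eta,\qquad\Big\|\sum_{a\in\mathcal B,\ a_i=1}\xi_a\Big\|\le\eta\sqrt{q'}. \tag{16}$$

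Discard the indices in $\mathcal B$. For $a\notin\mathcal B$, define the predictor
$$X_a=\xi_a+\eta\sqrt{\mu(a)}\,\varepsilon_a,$$
where the $\varepsilon_a$ are new orthonormal vectors, orthogonal to all the $\xi$'s. Let $\mathcal T_i=\{a\notin\mathcal B:a_i=0\}$. The added terms leave inner products across the partition $(\mathcal T_i,\mathcal T_i^c)$ unchanged and increase norms. By (12), each $\mathcal T_i$ satisfies Condition 3.2.

By (15), the Gram matrix of the vectors $X_a/\sqrt{\mu(a)}$ has its eigenvalues, and hence its diagonal entries, in $[\eta^2,W+\eta^2]$. Their correlation matrix therefore has condition number at most $(1+W/\eta^2)^2\le e^{C_3N}$. The choice of $\lambda$ gives
$$N\le2D^{-2}\log\kappa,\qquad m\le2N\lambda/q\le4D^{-1}\rho^{-2}\log\kappa .$$
So the condition number is at most $\kappa$, and there are at most $2^m\le p$ predictors. Standardize them, and append independent standard normal predictors to reach dimension $p$. This preserves Conditions 3.2 and 3.3 and defines $\Sigma$.

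**Step 5: every stable score leaks.** Put $z=\sum_{a\notin\mathcal B}X_a$ and $z_i=\sum_{a\in\mathcal T_i}X_a$ for $1\le i\le m$. By (13) and (16),
$$\|z\|\ge1-\eta,\qquad\|z-z_i\|\le\pi\eta\sqrt q+2\eta\sqrt{q'}\le6\eta\sqrt q .$$
Thus $z_i\ne0$, and the unit vectors $z/\|z\|$ and $z_i/\|z_i\|$ are at distance at most $13\eta\sqrt q$. Each is the regression function of a model (2). The true set of the second model is exactly $\mathcal T_i$.

Let $w$ and $w^{[i]}$ be the values of a $K$-stable score in these two models. Every predictor lies outside at least $(1-\delta)q'm$ of the sets $\mathcal T_1,\ldots,\mathcal T_m$. Averaging over $i$ shows that, for some $i$,
$$\sum_{j\notin\mathcal T_i}w_j\ge(1-\delta)(1-\gamma)q .$$
Restricting (3) to the coordinates outside $\mathcal T_i$ gives
$$\sqrt{L(w^{[i]})}\ge\sqrt q\,\big\{\sqrt{(1-\delta)(1-\gamma)}-13K\eta\big\}\ge\sqrt q\,(1-C_4\lambda^{-1/2}).$$
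Finally, concavity of the sine gives $q\ge(\lambda/D)^2\Phi(\rho D/\pi)$. ∎

### S.3 Proof of Theorem 3.6

Theorem 3.5 gives the lower bound. For the upper bound, take $\tau=\log K/\log\kappa$, which is at most $e^{-D}\le1/2$. By Section 2.2, the tilted WLS is $K$-stable.

If $\log K\le1$, then $1+\log\kappa\le4e^D$. Otherwise $1/\tau\le2e^D$. In both cases the argument of $\Phi$ in (4) is at most $-\log(1-\rho)(D+6)/\pi$.

If $\rho D\ge\pi^2/2$, the trivial bound $L\le1$ suffices. Otherwise $\rho=O(1/D)$, and that argument is at most $\{1+O(1/D)\}\rho D/\pi$. The upper bound follows because $\Phi(ct)\le c^2\Phi(t)$ for $c\ge1$.

For the last assertion, the case $K=1$ gives the worst-case leak of the untilted WLS, and $D=\log\log\kappa+O(1)$ for every fixed $K$. ∎

### S.4 Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** The transformation in Algorithm 1 depends only on $\Sigma$, and it preserves distances between regression functions. The score therefore inherits 1-stability from the WLS.

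Consider the span of the predictors in $L^2$. For a set $\mathcal C$ of predictors, let $E_{\mathcal C}$ keep the coefficients in $\mathcal C$ and delete the others. For a weak cut, $\|E_{\mathcal C}\|\le(1-1/4)^{-1/2}<2$.

Put $g(k)=(2k)^{\log_2k}$. We claim that, for every family $\mathcal P$ of $k$ blocks and every $b\in\mathcal P$, some operator of norm at most $g(k)$ acts as a scalar on each block, as $1$ on $b$, and as $0$ on the rest of $\mathcal P$.

The proof is by halving. For $k=1$, use the identity. For $k\ge2$, call a weak cut *light* if it contains at most $k/2$ blocks of $\mathcal P$. If $b$ lies in a light cut $\mathcal C$, apply the induction hypothesis to the blocks of $\mathcal P$ inside $\mathcal C$ and multiply by $E_{\mathcal C}$. The result has norm at most $2g(\lfloor k/2\rfloor)$.

Any two blocks are separated by a weak cut, and either that cut or its complement is light. So at most one block of $\mathcal P$ lies in no light cut. For that block, subtract the other $k-1$ operators from the identity. In all cases the norm is at most
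$$1+2(k-1)g(\lfloor k/2\rfloor)\le2k\,g(\lfloor k/2\rfloor)\le g(k),$$
which proves the claim.

Taking $\mathcal P$ to be all the blocks gives $\|E_b\|\le g(p)$ for each block $b$. Let $\tilde x$ denote the transformed predictors. For $z=c^T\tilde x$,
$$\|c\|^2=\sum_b\|E_bz\|^2\le p\,g(p)^2\|z\|^2,\qquad\|z\|^2\le p\|c\|^2 .$$
The covariance of $\tilde x$ thus has condition number $\tilde\kappa\le p^2g(p)^2$. For $p\ge2$, this gives $1+\log\tilde\kappa\le e^3\log^2p$.

Since $\rho\le1/2$, the set $\mathcal T$ is a union of blocks. The transformation therefore preserves both the canonical correlation and the vanishing of the rows of $A$ outside $\mathcal T$. Apply S.1 with $\tilde\kappa$ in place of $\kappa$. ∎

**Proof of Theorem 4.2.** Put $M=\min(p,\kappa)$. If $\rho\log\log M\to0$, use the WLS and Theorem 3.4 when $\kappa\le p$, and Theorem 4.1 otherwise.

Conversely, suppose that $\rho\log\log M\ge c>0$ along a subsequence. Set $\rho'=c/\log\log M$ and $\kappa'=M^{\rho'^2}$. Then $\rho'\le\rho$, $\kappa'\le\kappa$ and $(\kappa')^{1/\rho'^2}\le p$. The corresponding $D$ is $\{1+o(1)\}\log\log M$. By Theorem 3.5, every $K$-stable score has worst-case leak at least $\Phi(c/\pi)-o(1)$ along this subsequence. ∎

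### S.5 Construction for Example 2

Use Step 1 of S.2 with $\theta=\pi/2$, $\alpha=\pi/(2\lambda)$, $Q=\lambda$ and $\lambda\to\infty$. Take as predictors the $2N$ columns of $R=\exp(\Theta\otimes J)$, indexed lexicographically by $(k,b)$ with $b\in\{0,1\}$. Let the regression function be proportional to $z=R(v\otimes e_0)$.

The true predictors are those with $b=0$, so $p_0=N$ and $\log p_0\sim\lambda$. As in (12), the canonical correlation is at most $\pi\alpha=\pi^2/(2\lambda)$. As in (13), $\|z-v\otimes e_0\|\le\pi\eta$.

Multiply the $j$th predictor by $t^j$, and let $O_t$ be the orthogonal polar factor of $R\operatorname{diag}(t^j)$. The WLS shares are the squared entries of $O_t^Tz/\|z\|$. Since $O_t^TR\operatorname{diag}(t^j)$ is symmetric and positive definite, $O_t^TR$ has a positive diagonal, and
$$(O_t^TR)_{ij}=t^{i-j}(O_t^TR)_{ji}\to0\qquad(i>j,\ t\to0).$$
By uniqueness of the QR factorization, $O_t$ converges to the orthogonal QR factor of $R$.

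That factor is $I\otimes J$, because $R=(I\otimes J)\exp\{(\Theta-\theta I)\otimes J\}$ and the second factor is unit upper triangular. The columns of $I\otimes J$ with $b=0$ are orthogonal to $v\otimes e_0$. For sufficiently small $t$, the true predictors therefore receive a total share of $O(\eta^2)$, which tends to zero. ∎
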